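# Catastrophe Without Computing the Fold: A Short Proof of the Escape from Lock-in in Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network effects can keep a population on a wasteful technology although a better one is available. For a game with two technologies and linear payoffs, Leonardos, Sakos, Courcoubetis and Piliouras showed that a temporary rise in the temperature of Q-learning removes this lock-in. Their proof classifies the steady states by locating a fold bifurcation, which requires the analysis of an auxiliary transcendental equation.

In this paper, we prove their classification and their mechanism without that equation. We define the critical temperature as the largest ratio of payoff advantage to log-odds. The number, location and stability of the steady states then follow from a single derivative, and the mechanism needs neither the derivative nor the classification. As in the original model, states at positive temperature are interior. The argument also covers perturbations small enough to keep the normalized cost in $(0,1)$, and power-law network effects of every real exponent $\alpha>1$. For the latter, we find that the sharp uniform bound on the critical temperature is $1/(e\ln 2)$ rather than $1/2$.

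**Keywords:** Population Games · Q-learning · Quantal Response Equilibria · Bifurcations · Lock-in

## 1 Introduction

When a technology gains value with each new user, an early lead can outweigh a lasting disadvantage in cost [1]. The resulting *lock-in* is stable because nobody profits from leaving alone. Leonardos, Sakos, Courcoubetis and Piliouras [6] analyze a remedy that favors neither technology: make the agents explore more for a while, and then stop. They prove that a sufficiently strong intervention of this kind moves the population permanently to the efficient technology. Our aim is to give a simpler proof of their result.

**The model.** A fraction $x$ of the population uses a wasteful technology $W$, whose extra cost is $\gamma\in(0,1)$. The rest use an efficient technology $S$. Under Q-learning at temperature $T$, the state moves in the direction of

$$\underbrace{2x-1-\gamma}_{\text{payoff advantage of }W}\;-\;T\cdot\underbrace{\ln\frac{x}{1-x}}_{\text{log-odds of }W}.$$

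The main result of [6] has two parts, which we prove as Theorems 1 and 2.

**Theorem** (Informal statement of Theorems 1 and 2). *There is a critical temperature $T_c\in(0,1/2)$ such that, for $T>0$, the dynamics have three, two or one steady states according as $T<T_c$, $T=T_c$ or $T>T_c$. If the temperature is raised above $T_c$ and later reset to zero, and the population is allowed to settle at each level, then it converges to $x=0$ from every interior state.*

**Our approach: the threshold as a maximum.** The proof in [6] first finds the turning points of the expression above. It then substitutes them back, changes variables, and differentiates the resulting function to show that the equation of the fold has a unique root. The same auxiliary function drives a three-case count of the steady states. Two implicit differentiations are used later, one for the dependence on $\gamma$ and one for the return to $T=0$.

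We keep the first of these steps and drop the others. What matters is the sign of the expression at its peak in $[1/2,1)$. Since the expression is affine in $T$, this sign is known without evaluating the peak: it is the sign of $T_c-T$, where

$$T_c=\max_{1/2<x<1}\ \frac{\text{payoff advantage}}{\text{log-odds}}.$$

For the mechanism, even the turning points are unnecessary. Above $T_c$, the population falls below $1/2$. At $x=1/2$ the log-odds vanish, so no temperature can bring it back. Both proofs use only elementary calculus, and no result of [6] is assumed.

**Robustness of the argument.** The two robustness theorems of [6] follow in the same way (Appendix A). The first concerns perturbations of size at most $\epsilon_0<\min\{\gamma,1-\gamma\}$. The second concerns network effects of exponent $\alpha>1$. There, the proof written out in [6] treats $\alpha=2$ and $\alpha\ge3$, while ours treats every real $\alpha>1$. We also correct the accompanying claim that $T=1/2$ always suffices, which fails for $2<\alpha<3$ and small $\gamma$.

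**Other related work.** Hysteresis under changes of temperature or taxation was studied by Wolpert et al. [9], and developed into a mechanism by Yang, Piliouras and Basanta [10]. The selection of the risk-dominant equilibrium by the principal branch of quantal response equilibria is due to Turocy [8]. With $m=2x-1$, the steady states solve the Curie–Weiss equation $m=\tanh((m-\gamma)/(2T))$, familiar in economics from Brock and Durlauf [2]. Kianercy and Galstyan [5] obtain its fold curves by the classical substitution of the tangency points. Gavin, Cao and Paarporn [4] count its solutions through the $r$-Lambert function.

The closest antecedent of our argument is [10]. That paper writes the temperature as a function of the equilibrium, reads stability from the derivative of this function, and finds the critical temperature at a stationary point. The same ratio appears in [6, Remark 1], and the proof of [6, Theorem 4] uses the fact that $[0,1/2]$ is attracted to $0$. Passing between the maximum of a ratio and the sign of a maximized difference is a standard device of fractional programming [3]. Our contribution is to take this maximum as the definition of $T_c$, so that the ratio is never differentiated and the fold is never computed.

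**Outline.** Sections 2 and 3 fix the game and the dynamics. Section 4 classifies the steady states, and Section 5 proves the mechanism. Appendix A states the robustness results, which are proved in Appendix B. Our numbering of and comments on [6] refer to its arXiv version.

## 2 Model: The Population Game

We use the normalized game of [6]. At state $x\in[0,1]$, the two technologies pay

$$u(W,x)=x^{\alpha-1}-\gamma,\qquad u(S,x)=(1-x)^{\alpha-1},$$

where $\gamma\in(0,1)$ and $\alpha>1$. Until Appendix A we take $\alpha=2$, so that the payoff advantage of $W$ is $2x-1-\gamma$. The Nash equilibria are the efficient state $0$, the mixed state $(1+\gamma)/2$ and the locked-in state $1$.

## 3 Behavioral Model: Q-learning

Write $L(x):=\ln\frac{x}{1-x}$. At temperature $T\ge0$, the Q-learning dynamics of [6] are

$$\dot x=x(1-x)f_T(x),\qquad f_T(x):=2x-1-\gamma-TL(x).\tag{1}$$

A steady state is *stable* if the flow points towards it from both sides (from its one side, at an endpoint). Otherwise it is *unstable*.

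**Zero temperature.** For $T=0$, equation (1) is the replicator equation on $[0,1]$. The function $f_0$ is negative below $(1+\gamma)/2$ and positive above it. Hence $0$ and $1$ are stable, $(1+\gamma)/2$ is unstable, and every trajectory converges to one of these three states.

**Positive temperature.** For $T>0$, the state space is $(0,1)$. The steady states are the zeros of $f_T$, which are the logit quantal response equilibria (QRE) [7]. We have $f_T(0^+)=+\infty$ and $f_T(1^-)=-\infty$, so every trajectory stays in a compact subinterval of $(0,1)$. As a solution of a smooth scalar autonomous equation it is monotone, and so it converges to a zero of $f_T$.

## 4 Analysis: Counting the Steady States

### 4.1 The critical temperature

We begin with the one definition on which both proofs rest.

**Notation 1.** *For $x\in(1/2,1)$, let*

$$\tau(x):=\frac{2x-1-\gamma}{L(x)},\qquad T_c=T_c(\gamma):=\max_{1/2<x<1}\tau(x).$$

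The maximum exists and is positive, because $\tau$ is continuous, is positive exactly for $x>(1+\gamma)/2$, and tends to $0$ as $x\to1$. On $(1/2,1)$ we have $L>0$ and $f_T=L\cdot(\tau-T)$. Together with $f_T(1/2)=-\gamma$, this gives

$$\begin{aligned}
f_T>0\text{ somewhere on }[1/2,1)&\iff T<T_c,\\
f_T<0\text{ everywhere on }[1/2,1)&\iff T>T_c.
\end{aligned}\tag{2}$$

### 4.2 Number, location and stability

**Notation 2.** *For $0<T<1/2$, let $x_l<1/2<x_u$ be the roots $\frac12(1\mp\sqrt{1-2T})$ of $2x(1-x)=T$. For $T\ge1/2$, let $x_l=x_u=1/2$.*

**Theorem 1** (Steady states and their stability, [6, Theorem 1]). *Let $\gamma\in(0,1)$. Then $T_c\in(0,1/2)$, and $T_c$ is the unique number for which the following holds for all $T>0$.*

- *If $T<T_c$, then (1) has exactly three steady states: $x_1\in(0,x_l)$, $x_2\in((1+\gamma)/2,x_u)$ and $x_3\in(x_u,1)$. The states $x_1$ and $x_3$ are stable, and $x_2$ is unstable.*
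- *If $T=T_c$, it has exactly two: a stable $x_1\in(0,x_l)$ and an unstable $x_2=x_u>(1+\gamma)/2$.*
- *If $T>T_c$, it has exactly one: a stable $x_1\in(0,x_l)$.*

*Proof.* Since $f_T'(x)=2-\frac{T}{x(1-x)}$, the function $f_T$ falls strictly from $+\infty$ on $(0,x_l]$, rises strictly on $[x_l,x_u]$, and falls strictly to $-\infty$ on $[x_u,1)$. Moreover, $f_T(1/2)=-\gamma<0$.

*Lower half.* It follows that $f_T<0$ on $[x_l,1/2]$. So $f_T$ has exactly one zero $x_1$ in $(0,1/2]$, and $x_1<x_l$.

*Upper half.* On $[1/2,1)$, the function $f_T$ starts negative, peaks at $x_u$ and falls to $-\infty$. It therefore has two zeros separated by $x_u$, the single zero $x_u$, or no zero, according as the peak is positive, zero or negative. By (2), these cases are $T<T_c$, $T=T_c$ and $T>T_c$. Any such zero satisfies $2x-1-\gamma=TL(x)>0$, so it exceeds $(1+\gamma)/2$.

In the three cases, the signs of $f_T$ from left to right are $(+,-,+,-)$, $(+,-,-)$ and $(+,-)$. This gives the stability claims. At $T=1/2$ the peak is $f_T(1/2)<0$, so $T_c<1/2$. Finally, $T_c$ is unique because it is the only temperature with exactly two steady states. ∎

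*Remark 1.* The second case gives $f_{T_c}(x_u)=0$. Written out, this says that $T_c$ solves

$$\sqrt{1-2T}-\gamma-T\ln\frac{1+\sqrt{1-2T}}{1-\sqrt{1-2T}}=0,$$

which is the equation that defines the threshold in [6]. The two thresholds are thus the same.

The dependence on the cost is also immediate from the definition.

**Corollary 1** ([6, Corollary 1]). *The function $T_c(\gamma)$ is strictly decreasing on $(0,1)$.*

*Proof.* Lowering $\gamma$ strictly raises $\tau(x)$ at every $x$, and in particular at the previous maximizer. ∎

## 5 The Mechanism: Escape and Hysteresis

A *schedule* is a finite sequence $\langle T_0,\dots,T_n\rangle$ of nonnegative temperatures with $T_0=T_n=0$. In phase $i$, the planner sets $T=T_i$ and lets the state converge. The next phase starts from the limit.

A phase at temperature zero may end at $0$ or $1$, and these states are not admissible when $T>0$ [6, footnote 6]. A following phase at positive temperature then starts from an interior state on the same side of $1/2$. This is what happens, for example, if the previous phase is stopped shortly before its limit. Our results hold for every choice of this interior state.

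**Theorem 2** (Catastrophe mechanism, [6, Theorem 2]). *Let $\gamma\in(0,1)$, and take any schedule with $\max_iT_i>T_c(\gamma)$, for instance $\langle0,1/2,0\rangle$. From every initial state $x_0\in[0,1]$, each phase converges to a steady state, and the last phase converges to $x=0$.*

*Proof.* Each phase converges by Section 3.

*Escape.* In a phase with $T_i>T_c$, there is no steady state in $[1/2,1)$, by (2). So this phase ends below $1/2$.

*No return.* For every $T$ we have $f_T(1/2)=-\gamma<0$. So no later phase can cross $1/2$ or converge to it.

*Hysteresis.* The last phase therefore starts below $1/2$, where $f_0<0$, and it converges to $0$. ∎

*Remark 2 (The threshold is sharp).* Let $x_c$ maximize $\tau$. For $T\le T_c$ we have $f_T(x_c)=L(x_c)(T_c-T)\ge0$, so no trajectory crosses $x_c$ downwards. Hence, if $\max_iT_i\le T_c$, a population that starts above $x_c$ (and is restarted above $x_c$ whenever it reaches $1$) never falls below $x_c$.

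## 6 Conclusions

The escape from lock-in rests on two facts. Above the largest ratio of payoff advantage to log-odds, exploration prevails wherever $W$ has a majority. At the even split, exploration has no effect and the cost $\gamma$ decides the direction. One derivative turns these facts into the full classification of the steady states. The argument is one-dimensional, and we do not address games with three or more technologies.

## A Robustness of the Mechanism

Theorems 1 and 2 do not depend on the appendices. Here we show that the same argument gives the two extensions in [6].

### A.1 Bounded perturbations

Let $|\epsilon(x)|\le\epsilon_0$ on $(0,1)$, where $0<\epsilon_0<\min\{\gamma,1-\gamma\}$, and consider

$$\dot x=x(1-x)\,[f_T(x)+\epsilon(x)].\tag{3}$$

We assume no regularity of $\epsilon$. A *solution* is a locally absolutely continuous function $x:[0,\infty)\to(0,1)$ that satisfies (3) almost everywhere.

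**Notation 3.** *Let $x_1(T;\gamma)$ be the lowest steady state in Theorem 1. Put $I_0:=\{0\}$ and*

$$I_T:=[x_1(T;\gamma+\epsilon_0),\,x_1(T;\gamma-\epsilon_0)]\quad(T>0),\qquad J:=\left[\tfrac{1+\gamma-\epsilon_0}{2},\,\tfrac{1+\gamma+\epsilon_0}{2}\right].$$

**Theorem 3** (Mechanism under perturbations, cf. [6, Theorem 3]). *For $T>0$, the interval $I_T$ lies in $(0,1/2)$ and contains $x_1(T;\gamma)$. Every solution of (3) has the following properties.*

- *If $T=0$, it stays in $J$ or converges to $0$ or $1$.*
- *If $T>T_c(\gamma-\epsilon_0)$, its distance to $I_T$ tends to zero.*
- *For any $T\ge0$, if it starts below $1/2$, then it stays below $1/2$ and its distance to $I_T$ tends to zero.*

*Hence every schedule with $\max_iT_i>T_c(\gamma-\epsilon_0)$ leads to $x=0$, provided that its hottest phase runs until $x<1/2$, which takes finite time. Under such a schedule of the form $\langle0,T_1,0\rangle$, every phase settles at or near a steady state of the unperturbed system, in the sense just described.*

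### A.2 General network effects

For real $\alpha>1$, the dynamics are

$$\dot x=x(1-x)\,[D(x)-TL(x)],\qquad D(x):=x^{\alpha-1}-(1-x)^{\alpha-1}-\gamma.\tag{4}$$

As before, define $T_c(\gamma,\alpha):=\max_{1/2<x<1}D(x)/L(x)$.

**Theorem 4** (Mechanism for all exponents, cf. [6, Theorem 4]). *Let $\alpha>1$ and $\gamma\in(0,1)$. Under (4), the conclusion of Theorem 2 holds for every schedule with $\max_iT_i>T_c(\gamma,\alpha)$. Moreover:*

- *$T_c(\gamma,\alpha)<1/(e\ln2)\approx0.5307$, and no smaller constant works for all $\alpha$ and $\gamma$.*
- *$T_c(\gamma,\alpha)<1/2$ holds for all $\gamma\in(0,1)$ if and only if $\alpha\notin(2,3)$.*

*Remark 3.* Theorem 4 of [6] asserts that some schedule with $\max_iT_i\ge1/2$ succeeds. This is true, since $\langle0,1/(e\ln2),0\rangle$ always does. The text around that theorem also states that the level $1/2$ itself suffices for every $\alpha>1$, and this needs correction. For $\alpha=5/2$, $\gamma=0.005$ and $T=1/2$, the bracket in (4) is about $0.004>0$ at $x=0.6$. A population that starts above $0.6$ therefore stays there.

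## B Deferred Proofs

### B.1 Proofs for Section A.1

*Proof of Theorem 3.* Put $f^\pm:=f_T\pm\epsilon_0$. These are the functions in (1) for the costs $\gamma\mp\epsilon_0\in(0,1)$. For $T>0$, their lowest zeros are the endpoints of $I_T$ and lie below $1/2$. Since $f^-<f_T<f^+$, the point $x_1(T;\gamma)$ lies between them.

The log-odds $y=L(x)$ satisfy $f^-(x)\le\dot y\le f^+(x)$ almost everywhere. Suppose that $f^+<0$ on an interval $[a,b]\subset(0,1)$. By continuity, there is a $\delta>0$ such that $\dot y\le-\delta$ while $x$ is in a neighborhood of $[a,b]$. So a solution cannot cross any point of $[a,b]$ upwards. If it is ever at or below $b$, then after a finite time it stays below $a$. The mirror statement holds where $f^->0$.

It remains to read off the signs.

- For $T=0$, we have $f^+<0$ on $(0,\min J)$ and $f^->0$ on $(\max J,1)$, and $\min J>1/2$.
- For $T>0$, Theorem 1 gives $f^->0$ on $(0,\min I_T)$ and $f^+<0$ on $(\max I_T,1/2]$.
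- For $T>T_c(\gamma-\epsilon_0)$, we also have $f^+<0$ on $[1/2,1)$, by (2).

Applying the previous paragraph to compact subintervals of these intervals proves the three properties. The second property brings the state below $1/2$ in the hottest phase. The third keeps it there and takes it to $0$ in the last phase. ∎

### B.2 Proofs for Section A.2

*Proof of Theorem 4.* The function $D$ is continuous and increasing on $[0,1]$ and smooth on $(0,1)$. It satisfies $D(1/2)=-\gamma<0<D(1)$. Hence the maximum defining $T_c(\gamma,\alpha)$ exists and is positive, every phase converges as in Section 3, and (2) holds with $D-TL$ in place of $f_T$. The proof of Theorem 2 now applies unchanged.

*Upper bounds.* Put $\beta:=\alpha-1$ and

$$h(x):=\frac{D'(x)}{L'(x)}=\beta\left[x^\beta(1-x)+x(1-x)^\beta\right].$$

If $h\le c$ on $(0,1)$, then $D-cL$ is nonincreasing. It is then at most $-\gamma$ on $[1/2,1)$, so $T_c(\gamma,\alpha)<c$. We bound $h$ in three ways.

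- *Any $\beta>0$.* The inequality $ve^{-v}\le1/e$ with $v=\beta\ln(1/s)$ gives $\beta s^\beta\le1/(e\ln(1/s))$ for $s\in(0,1)$. The function $\varphi(s):=(1-s)/\ln(1/s)=\int_0^1s^r\,dr$ is concave. Hence
$$h(x)\le\frac{\varphi(x)+\varphi(1-x)}{e}\le\frac{2\varphi(1/2)}{e}=\frac1{e\ln2}.$$
- *$\beta\le1$.* Concavity of $s\mapsto s^\beta$ gives $h(x)\le\beta\,(2x(1-x))^\beta\le\beta2^{-\beta}\le1/2$. The last step holds because $2^\beta-2\beta$ is strictly convex and vanishes at $\beta=1$ and $\beta=2$.
- *$\beta\ge2$* (as in [6, Lemma 5]). Let $g(s):=\beta s^{\beta-1}(1-s)$, which is maximized on $[0,1]$ at $s=1-1/\beta$. By Bernoulli's inequality,
$$h(x)=xg(x)+(1-x)g(1-x)\le\left(1+\tfrac1{\beta-1}\right)^{-(\beta-1)}\le\tfrac12.$$

*Sharpness.* In the inequality $T_c(\gamma,\alpha)\ge D(x)/L(x)$, let first $\gamma\downarrow0$ and then $x\downarrow1/2$. By l'Hôpital's rule,

$$\liminf_{\gamma\downarrow0}T_c(\gamma,\alpha)\ge h(1/2)=\beta2^{-\beta}.$$

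The right-hand side exceeds $1/2$ for $1<\beta<2$, by the strict convexity used above. It equals $1/(e\ln2)$ at $\beta=1/\ln2$. ∎
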